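\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\title{\LARGE \bf Nash Equilibrium Seeking for High-order Players with Summed Saturations: Golden-Ratio Gains and a Sharp Threshold at Order Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast the gains of a sum of saturations must decay for integrator-chain players to reach a Nash equilibrium with bounded controls. The games are strongly monotone with Lipschitz gradients, and the digraph is strongly connected. The classical analysis requires each gain to exceed the sum of all later gains, which limits a geometric ratio valid at every order to $1/2$. A new Lyapunov function shows that, for nonincreasing gains, the adjacent gain can be left out of this sum. Consequently: i) every ratio up to $(\sqrt5-1)/2=0.618\ldots$ works at every order; and ii) every ratio up to $1$ works at orders two and three. Conversely, diverging trajectories are constructed, which show that: iii) at order four, a ratio $\theta\in(0,1]$ works if and only if $\theta^2+\theta^3\le1$, i.e., $\theta\le0.7548\ldots$; and iv) ratios slightly above this value fail at every higher order. In particular, an equal-gain strategy proposed in the literature diverges for fourth-order players. The exact threshold for orders five and higher is left open.
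\end{abstract}

\section{Introduction}

Distributed Nash equilibrium seeking allows players to settle a game by exchanging information with their neighbors \cite{YeHu}. When the players are physical systems, the strategy must also respect their dynamics and actuator limits \cite{Ye}. Ye, Ding and Xu \cite{YDX} achieved this for integrator chains on digraphs. In their strategy, an adaptive estimator generates a reference, and a player of order $m$ follows it through a sum of $m$ saturations with gains $\theta,\theta^2,\ldots,\theta^m$. The strategy is introduced for $\theta\in(0,1)$ and analyzed for $\theta<1/2$. A variant with equal gains is also proposed, with the assertion that the same analysis applies \cite[Remark 5]{YDX}. This raises the question of how much decay of the gains is really needed.

The sum of saturations is due to Sussmann, Sontag and Yang \cite{SSY}, who used the coordinates of Teel \cite{Teel} and a ratio $\theta\le1/4$. Marchand and Hably \cite{MH} enlarged the range to $\theta+\cdots+\theta^{m-1}<1$; see \cite{MHC} for discrete time. This appears to be the largest range established for this feedback, and its endpoint tends to $1/2$ as the order grows. Other works obtain additional properties by changing the feedback \cite{KA,ZD,CHL,LCC}.

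The proofs in \cite{YDX,SSY,MH} share one mechanism. If every gain exceeds the sum of the later ones, the coordinates enter the linear zone one after another and stay there. The range in \cite{MH} essentially exhausts this mechanism, since for larger ratios the first coordinate can be pushed back into saturation. Whether convergence is then lost does not seem to have been studied. The contributions of this paper are as follows.
\begin{enumerate}[i)]
\item For nonincreasing gains, global convergence is proved when each gain is at least the sum of the gains \emph{two or more} places later. This covers Fibonacci gains and, at every order, all ratios $\theta\le(\sqrt5-1)/2$.
\item For geometric gains with ratio at most one, the new condition is necessary and sufficient at order four. Ratios in $(0.7548\ldots,0.77]$ are shown to fail at every higher order as well.
\item The equal-gain strategy of \cite{YDX} is shown to converge for orders up to three. At order four it diverges from an open set of initial states, however small the common gain is.
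\end{enumerate}
All three results also hold for the stabilization of a single integrator chain, which is the setting of \cite{MH}.

\section{Problem Statement}

Consider $N>1$ players, where player $i$ has the dynamics
\begin{equation}
y_i^{(m_i)}=u_i,\qquad |u_i|\le U_i,\qquad m_i\ge2,
\end{equation}
and the cost $f_i(\mathbf y)$, $\mathbf y=[y_1,\ldots,y_N]^T\in\mathbb R^N$. A Nash equilibrium is a profile at which no player can lower its cost unilaterally. The players communicate over a digraph with weights $a_{ij}\ge0$ and $a_{ii}=0$, where $a_{ij}>0$ means that $i$ receives from $j$. Write $\nabla_if_i=\partial f_i/\partial y_i$. The assumptions are those of \cite{YDX}.

\begin{Assumption}\label{a1}
Each $f_i$ is $C^1$, and $\nabla_if_i$ is globally Lipschitz.
\end{Assumption}
\begin{Assumption}\label{a2}
There is $\omega>0$ such that $\sum_i(y_i-z_i)(\nabla_if_i(\mathbf y)-\nabla_if_i(\mathbf z))\ge\omega\|\mathbf y-\mathbf z\|^2$ for all $\mathbf y,\mathbf z\in\mathbb R^N$.
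\end{Assumption}
\begin{Assumption}\label{a3}
The digraph is strongly connected.
\end{Assumption}

The game then has a unique Nash equilibrium $\mathbf y^*$, characterized by $\nabla_if_i(\mathbf y^*)=0$ for all $i$.

\begin{Definition}
A strategy is \emph{globally convergent} if $\mathbf y(t)\to\mathbf y^*$ from every initial condition.
\end{Definition}

The aim is to find the gains for which the strategy below is globally convergent. Throughout, $x_+=\max\{x,0\}$, $\delta_{km}$ is the Kronecker symbol, $\sigma(x)=\sgn(x)\min\{|x|,1\}$, and
\[
\Phi(x)=\int_0^x\sigma(\tau)d\tau=\tfrac12\sigma(x)^2+|x-\sigma(x)|.
\]

\section{Main Results}

This section states the strategy of \cite{YDX} with general gains, and then gives conditions for its convergence and divergence.

\subsection{Strategy Design}

Player $i$ generates a reference $\eta_i$ and an estimate $\mathbf z_i=[z_{i1},\ldots,z_{iN}]^T$ by
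\begin{align}
\dot\eta_i&=-\nabla_if_i(\mathbf z_i),\qquad \eta_i(0)=0,\nonumber\\
\dot z_{ij}&=-(c_{ij}+\xi_{ij}^2)\xi_{ij},\quad \dot c_{ij}=\xi_{ij}^2,\quad c_{ij}(0)>0,\label{est}
\end{align}
where $\xi_{ij}=\sum_ka_{ik}(z_{ij}-z_{kj})+a_{ij}(z_{ij}-\eta_j)$. This estimator does not depend on the physical states. Hence the players can be treated one at a time, and the index $i$ is dropped where possible.

Let $\lambda_1\ge\cdots\ge\lambda_m>0$ be the gains of a player, and let $E_j$ be the elementary symmetric polynomial of degree $j$, with $E_0=1$. Choose $\Delta>0$ with $\Delta\sum_k\lambda_k\le U$. The control input is
\begin{align}
u&=-\Delta\sum\nolimits_{k=1}^m\lambda_k\sigma(w_k),\label{ctrl}\\
\Delta w_k&=\sum_{j=1}^kE_{j-1}(\lambda_1,\ldots,\lambda_{k-1})\,(y^{(m-j)}-\delta_{jm}\eta).\label{coord}
\end{align}
It satisfies $|u|\le U$.

\begin{Remark}
The main strategy of \cite{YDX} is obtained with $\lambda_k=\theta^k$, and that of \cite[Remark 5]{YDX} with $\lambda_k=\theta$ for all $k$. The coordinates are numbered in the opposite order there.
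\end{Remark}

Introduce
\begin{gather*}
s_k=\lambda_k\sigma(w_k),\qquad d_k=w_k-\sigma(w_k),\\
S_k=\sum\nolimits_{j\ge k}s_j,\qquad \Lambda_k=\sum\nolimits_{j\ge k}\lambda_j,
\end{gather*}
so that $|S_k|\le\Lambda_k$, and put $g=-\lambda_1\cdots\lambda_{m-1}\dot\eta/\Delta$. Differentiating \eqref{coord} gives $\dot w_1=-S_1$ and
\begin{equation}\label{diff}
\dot w_{k+1}-\dot w_k=\lambda_kw_k+\delta_{k+1,m}\,g.
\end{equation}
The closed loop is therefore
\begin{equation}\label{cl}
\dot w_k=\sum\nolimits_{j<k}\lambda_jd_j-S_k+\delta_{km}g,\qquad 1\le k\le m.
\end{equation}
The classical requirement on the gains is $\lambda_k>\Lambda_{k+1}$. It will be replaced by
\begin{equation}\label{cond}
\lambda_1\ge\cdots\ge\lambda_m>0,\qquad \lambda_k\ge\Lambda_{k+2}\quad(k\le m-2).
\end{equation}

\subsection{Convergence Analysis}

The first lemma is essentially \cite[Lemma 3]{YDX}. Square integrability is not stated there, so a short version of that proof is included.

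\begin{Lemma}\label{L1}
Under Assumptions \ref{a1}--\ref{a3}, the solutions of \eqref{est} exist for all $t\ge0$, $\eta_i\to y_i^*$, $\mathbf z_i\to\mathbf y^*$, and every $c_{ij}$ has a finite limit. Moreover, $\dot\eta_i\in L^2(0,\infty)$ and $\dot\eta_i\to0$.
\end{Lemma}
\begin{Proof}
The argument is given in Section \ref{pL1}.
\end{Proof}

Under \eqref{cond}, a coordinate may return to saturation after entering the linear zone, so all coordinates have to be handled together. Starting from $e_0=-\lambda_1/2$, define for $k=1,\ldots,m$
\begin{align}
p_k&=\max\{e_{k-1},-\lambda_k/2\}+\lambda_k\Phi(w_k),\nonumber\\
r_k&=\big((e_{k-1})_+/\lambda_k+\Phi(w_k)-1/2\big)_+,\label{rec}\\
e_k&=p_k+\lambda_kr_k^2/2.\nonumber
\end{align}

\begin{Lemma}\label{L2}
The function $p_m$ is locally Lipschitz, bounded below and radially unbounded in $w$. If \eqref{cond} holds and $g$ is continuous, then along every solution of \eqref{cl},
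\begin{equation}\label{diss}
\dot p_m\le-\tfrac12s_m^2+s_mg\qquad\text{for almost all }t.
\end{equation}
\end{Lemma}
\begin{Proof}
The argument is given in Section \ref{pL2}.
\end{Proof}

\begin{Remark}
The adjacent gain drops out of \eqref{cond} because of the classical energy $\lambda_1w_1^2/2+\lambda_2\Phi(w_2)$ of a saturated double integrator, in whose derivative the terms $d_1s_2$ cancel. Two-dimensional blocks were exploited, with different feedbacks, in \cite{KA,ZD}. Reweighting a Lyapunov function before adding an integrator comes from forwarding \cite{MP}. The new element in \eqref{rec} is the pair of thresholds $-\lambda_k/2$ and $0$, which allows the cancellation to be used for all overlapping pairs. Leading coordinates with little energy are unsaturated and are ignored. Those that are retained dissipate enough to pay for the remaining cross terms.
\end{Remark}

\begin{Theorem}\label{T1}
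Let Assumptions \ref{a1}--\ref{a3} hold, and let the gains of every player satisfy \eqref{cond}. Then \eqref{est}--\eqref{coord} is globally convergent, and all closed-loop variables have finite limits. In addition, under \eqref{cond} the origin of \eqref{cl} with $g=0$ is globally asymptotically stable.
\end{Theorem}
\begin{Proof}
The argument is given in Section \ref{pT1}.
\end{Proof}

\subsection{Divergence Analysis}

Consider four gains $b_1\ge b_2\ge b_3\ge b_4>0$ with
\begin{equation}\label{bad}
b_2+b_3-b_4\le b_1<b_3+b_4.
\end{equation}
The second inequality is the failure of \eqref{cond}. The first holds for all geometric gains with ratio $\theta\le1$, since it reduces to $(1-\theta)(1-\theta^2)\ge0$.

At large amplitudes, saturations act as relays, a viewpoint that goes back to Fuller \cite{Fuller}. This leads to
\begin{equation}\label{relay}
\dot v_1\in-\sum\nolimits_{k=1}^4b_k\Sgn v_k,\qquad \dot v_{k+1}=v_k\quad(k\le3),
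\end{equation}
where $\Sgn$ is the sign function with $\Sgn0=[-1,1]$. A sum of relays for the triple integrator was studied in \cite{SM}. Put
\[
\alpha=b_1+b_2-b_3-b_4,\qquad \beta=b_2+b_3+b_4-b_1.
\]
Then $0\le\alpha<\beta$. In the motion studied below, $|v_2|$ starts to rise against the deceleration $\alpha$ and later falls with the larger acceleration $\beta$, so each swing amplifies the next.

\begin{Lemma}\label{L3}
Let \eqref{bad} hold and $A,B>0$. The solution of \eqref{relay} from $(1,0,-A,-B)$ is unique up to the first positive zero $t_*<\infty$ of $v_2$, and $v(t_*)=(-\mu,0,A'\mu^3,B'\mu^4)$ with $\mu,A',B'>0$. There is a compact set $K\subset(0,\infty)^2$ with nonempty interior such that
\[
(A,B)\in K\ \Longrightarrow\ \mu>1,\quad (A',B')\in\operatorname{int}K.
\]
If $\beta\le1.15\alpha$, then $K$ can be chosen so that, in addition, $v_1$ first vanishes at $t=1/\alpha$, strictly before $v_3$ does.
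\end{Lemma}
\begin{Proof}
The argument is given in Section \ref{pL3}.
\end{Proof}

\begin{Lemma}\label{L4}
Consider \eqref{cl} with $m=4$ and nonincreasing gains $b_k$ satisfying \eqref{bad}. Let $g$ be continuous, with $\int_0^tg$ bounded. Then $w_1$ is unbounded for a nonempty open set of initial states. If the gains are geometric with ratio at most $0.77$, this set can be chosen so that $|S_1(t)|\le1.28\,b_1$ for all $t\ge0$.
\end{Lemma}
\begin{Proof}
The argument is given in Section \ref{pL4}.
\end{Proof}

The bound on $S_1$ allows the growing oscillation to be placed in the last four coordinates of a longer chain.

\begin{Theorem}\label{T2}
Let Assumptions \ref{a1}--\ref{a3} hold, and fix any initial condition of \eqref{est}. Suppose that a player of order $m\ge4$ has nonincreasing gains, the last four of which, $b_k=\lambda_{m-4+k}$, satisfy \eqref{bad}. Suppose also that one of the following holds:
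\begin{enumerate}[a)]
\item $m=4$;
\item $m>4$ and $\lambda_{m-4}\ge b_1+b_2+b_3+b_4$;
\item $m>4$ and the gains are geometric with ratio at most $0.77$.
\end{enumerate}
Then the action of this player is unbounded for a nonempty open set of its initial states. The same holds for a single chain with $\eta\equiv0$.
\end{Theorem}
\begin{Proof}
The argument is given in Section \ref{pT2}.
\end{Proof}

\section{Discussions on the Presented Results}

This section specializes the theorems to three families of gains and compares them with earlier work. Assumptions \ref{a1}--\ref{a3} remain in force.

\subsection{Geometric gains}

Let $\vartheta_2=1$. For $m\ge3$, let $\vartheta_m$ be the positive root of
\begin{equation}\label{root}
\theta^2+\theta^3+\cdots+\theta^{m-1}=1.
\end{equation}
Then $\vartheta_3=1$, and $\vartheta_4=0.7548\ldots$ is the reciprocal of the plastic number. As $m\to\infty$, $\vartheta_m$ decreases to $(\sqrt5-1)/2$, the positive root of $\theta^2=1-\theta$.

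\begin{Corollary}\label{C1}
Let player $i$ use the gains $\kappa_i\theta_i^k$, where $\kappa_i>0$ and $0<\theta_i\le1$.
\begin{enumerate}[i)]
\item The strategy is globally convergent if $\theta_i\le\vartheta_{m_i}$ for all $i$, and in particular if $\theta_i\le(\sqrt5-1)/2$ for all $i$.
\item If all $m_i\le4$, it is globally convergent only if $\theta_i\le\vartheta_{m_i}$ for all $i$.
\item It is not globally convergent if some player has $m_i\ge4$ and $\vartheta_4<\theta_i\le0.77$.
\end{enumerate}
\end{Corollary}
\begin{Proof}
For these gains, \eqref{cond} is equivalent to $\theta\le\vartheta_m$, and \eqref{bad} to $\theta>\vartheta_4$. Apply Theorems \ref{T1} and \ref{T2}.
\end{Proof}

Thus, at every order $m\ge4$, the infimum of the failing ratios lies in $[\vartheta_m,\vartheta_4]\subset(0.618,0.755)$.

\subsection{Equal gains}

Taking $\theta_i=1$ in Corollary \ref{C1} gives the following result.

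\begin{Corollary}
The equal-gain strategy of \cite[Remark 5]{YDX} is globally convergent if all $m_i\le3$. It is not globally convergent if some $m_i=4$, whatever the common gain and the saturation level.
\end{Corollary}

That remark therefore needs a restriction on the order. The main result of \cite{YDX}, with $\theta_i<1/2$, is unaffected.

\subsection{Fibonacci gains}

Near the origin, \eqref{cl} is triangular with poles $-\lambda_1,\ldots,-\lambda_m$. Fix $U$ and $\Delta$. The classical condition forces $\Lambda_1>2^{m-1}\lambda_m$, so the slowest rate satisfies $\lambda_m<U/(2^{m-1}\Delta)$. In contrast, \eqref{cond} admits gains proportional to
\[
(F_{m-1},F_{m-2},\ldots,F_2,F_1,1),
\]
where $F_1=F_2=1,F_3=2,\ldots$ are the Fibonacci numbers. Indeed, $1+F_1+\cdots+F_j=F_{j+2}$ gives $\lambda_k=\Lambda_{k+2}$. These gains achieve $\lambda_m=U/(F_{m+1}\Delta)$, which is larger by a factor exponential in $m$.

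At no order $m\ge4$ can the second part of \eqref{cond} be weakened to $\lambda_k\ge\kappa\Lambda_{k+2}$ with $\kappa<1$. To see this, take the last four gains geometric with ratio slightly above $\vartheta_4$, put $\lambda_k=\Lambda_{k+1}$ for $k\le m-4$, and apply case a) or b) of Theorem \ref{T2}.

\section{Numerical Verifications}

The values in this section are evaluations of closed-form expressions, not simulations. Table \ref{tab} compares the endpoints of the guaranteed ranges.

\begin{table}[h]
\centering
\caption{Endpoints of the guaranteed range of $\theta$}\label{tab}
\begin{tabular}{c|ccccc}
$m$ & 3 & 4 & 5 & 6 & $\to\infty$\\\hline
\cite{YDX} & 0.5 & 0.5 & 0.5 & 0.5 & 0.5\\
\cite{MH} & 0.618 & 0.544 & 0.519 & 0.509 & 0.5\\
Corollary \ref{C1} & 1 & 0.755 & 0.682 & 0.652 & 0.618
\end{tabular}
\end{table}

For $m=10$, the gains $(34,21,13,8,5,3,2,1,1,1)$ have sum $89$, whereas classical gains with $\lambda_{10}=1$ have a sum above $512$.

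To illustrate divergence, take $b_k=1$ and $A=B=1/8$ in \eqref{relay}. Then $v_1=1$ until $v_3$ vanishes at $t=1/2$, and $v(1)=(0,\frac34,\frac13,-\frac{17}{192})$. The coordinate $v_1$ rests at zero until $v_4$ vanishes, after which $v_2$ falls from $3/4$ with acceleration $2$. The swing ends with the amplification $\mu=\sqrt3$.

\section{Conclusions}

For nonincreasing gains, a sum of saturations remains globally convergent when each gain dominates only the sum of those two or more places later. This raises the ratio that is guaranteed at all orders from $1/2$ to $(\sqrt5-1)/2$, and it gives the exact range within $(0,1]$ for orders up to four. For $m\ge5$, the ratios in $(\vartheta_m,\vartheta_4]$ and $(0.77,1]$ are not decided here.

\section{Appendix}

The identity $S_k^2-S_{k+1}^2=2s_kS_k-s_k^2$ shows that $Q_l:=\sum_{k\le l}s_kS_k$ satisfies
\begin{equation}\label{Q}
2Q_l=S_1^2-S_{l+1}^2+\sum\nolimits_{k\le l}s_k^2,
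\end{equation}
where $S_{m+1}=0$.

\subsection{Proof of Lemma \ref{L1}}\label{pL1}

Stack the variables into vectors $\eta,\mathbf z,\xi$, and put $\tilde\eta=\eta-\mathbf y^*$. Then $\xi=H(\mathbf z-\mathbf 1_N\otimes\eta)$, where $H=\mathcal L\otimes I_N+\operatorname{diag}\{a_{ij}\}$ and $\mathcal L$ is the Laplacian. By Assumption \ref{a3}, $H$ is a nonsingular M-matrix. Hence $\Gamma H+H^T\Gamma$ is positive definite for some $\Gamma=\operatorname{diag}\{\gamma_{ij}\}>0$ \cite{BP}. Put $\zeta_{ij}=(c_{ij}+\xi_{ij}^2)\xi_{ij}$ and, following \cite{YDX},
\[
W=\sum\nolimits_{i,j}\gamma_{ij}\big(c_{ij}\xi_{ij}^2+\tfrac12\xi_{ij}^4+\tfrac12(c_{ij}-c^*)^2\big).
\]
Then
\[
\dot W=-2\zeta^T\Gamma H(\zeta+\mathbf 1_N\otimes\dot\eta)+\zeta^T\Gamma\xi-c^*\xi^T\Gamma\xi .
\]
Assumption \ref{a1} gives $\|\dot\eta\|\le C_0(\|\xi\|+\|\tilde\eta\|)$. Young's inequality and Assumption \ref{a2} now yield
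\begin{align*}
\dot W&\le C_1(\|\xi\|^2+\|\tilde\eta\|^2)-c^*\xi^T\Gamma\xi,\\
\tfrac{d}{dt}\|\tilde\eta\|^2&\le-\omega\|\tilde\eta\|^2+C_2\|\xi\|^2,
\end{align*}
with constants independent of $c^*$. For large $c^*$, the derivative of $W+(C_1+1)\|\tilde\eta\|^2/\omega$ is at most $-\|\xi\|^2-\|\tilde\eta\|^2$. All variables are therefore bounded, and $\xi,\tilde\eta,\dot\eta\in L^2$. Barbalat's lemma gives $\xi,\tilde\eta\to0$, whence $\dot\eta\to0$ and $\mathbf z_i\to\mathbf y^*$. Each $c_{ij}$ is monotone and bounded, so it converges.

\subsection{Proof of Lemma \ref{L2}}\label{pL2}

All functions in \eqref{rec} are locally Lipschitz, and
\[
e_k\ge p_k\ge e_{k-1},\qquad p_k\ge\lambda_k(\Phi(w_k)-1/2).
\]
Hence $p_m$ is bounded below and radially unbounded. Moreover,
\begin{equation}\label{neg}
e_k\le0\ \Longrightarrow\ d_i=r_i=0\quad\text{for all }i\le k.
\end{equation}
For a locally Lipschitz function $h(t)$ and a constant $c$, the derivative of $\max\{h,c\}$ equals, almost everywhere, $\dot h$ where $h>c$ and $0$ where $h\le c$. Fix an instant at which all functions in \eqref{rec} are differentiable and this rule holds for every maximum. Put $P_k=-\dot p_k+\delta_{km}s_mg$. It must be shown that $P_m\ge s_m^2/2$.

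\textbf{Step 1: Remove the inactive coordinates.}
Let $j\le m$ be the largest index with $e_{j-1}\le-\lambda_j/2$. By \eqref{neg}, $d_i=0$ for $i<j$. At this instant, the coordinates before $j$ therefore affect neither $\dot w_k$ nor the values and derivatives of $p_k,e_k$ for $k\ge j$. The gains $\lambda_j,\ldots,\lambda_m$ still satisfy \eqref{cond}. After renumbering, one may assume $j=1$. Then $e_0=-\lambda_1/2$, $\dot e_0=0$, and for all $k$,
\begin{gather*}
e_{k-1}\ge-\lambda_k/2,\qquad p_k=e_{k-1}+\lambda_k\Phi(w_k),\\
\dot p_k=\dot e_{k-1}+s_k\dot w_k .
\end{gather*}
By \eqref{Q}, it suffices to prove $P_m\ge Q_m$.

\textbf{Step 2: Cancel the adjacent gain.}
Let $n$ be the first index below $m$ with $e_n>0$, and let $n=m$ if there is none. By \eqref{neg}, $d_k=r_k=0$ for $k<n$. Thus $P_n=Q_n$, which settles the case $n=m$.

Let $n<m$. Since $e_{n-1}\le0$, one has $r_n=|d_n|$ and $-\dot e_n=Q_n+\lambda_nd_nS_n$. Also $\dot w_{n+1}=\lambda_nd_n-S_{n+1}+\delta_{n+1,m}g$. Therefore
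\begin{equation}\label{base}
P_{n+1}=Q_{n+1}+\lambda_nd_n(s_n+S_{n+2}).
\end{equation}
If $d_n\ne0$, then $s_n=\lambda_n\sgn d_n$. Hence \eqref{cond} gives
\begin{equation}\label{pos}
d_n(s_n+S_k)\ge0\qquad(k\ge n+2).
\end{equation}

\textbf{Step 3: Bound the dissipation from below.}
One has $2e_{n-1}=\sum_{k<n}\lambda_k\sigma(w_k)^2-\lambda_1$. It follows that
\begin{equation}\label{mass}
\sum\nolimits_{k\le n}\lambda_k\sigma(w_k)^2\ge\lambda_1 .
\end{equation}
Indeed, this comes from $e_{n-1}\ge-\lambda_n/2$ if $|w_n|\ge1$, and from $p_n=e_n>0$ otherwise. As the gains are nonincreasing, $\sum_{k\le n}s_k^2\ge\lambda_1\lambda_n$. For $n<l<m$, \eqref{Q} and $\Lambda_{l+1}\le\lambda_n$ then give
\begin{equation}\label{Qlow}
2Q_l\ge\lambda_1\lambda_n+s_l^2-\Lambda_{l+1}^2\ge0 .
\end{equation}
Furthermore, for such $l$,
\begin{equation}\label{Qbig}
Q_l\ge\lambda_l\lambda_{l+1}\quad\text{if }d_i\ne0\text{ for some }n<i\le l.
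\end{equation}
This is checked in three cases.

\emph{Case I: $l\ge n+2$.} Here $\lambda_1\lambda_n\ge\Lambda_l^2$, so $2Q_l\ge\Lambda_l^2-\Lambda_{l+1}^2\ge2\lambda_l\lambda_{l+1}$.

\emph{Case II: $l=n+1$ and $n\ge2$.} Here $s_l^2=\lambda_l^2$, $\lambda_1\ge\lambda_{n-1}\ge\Lambda_l$ and $\lambda_n\ge\Lambda_{l+1}$. By \eqref{Qlow}, $2Q_l\ge\lambda_l\Lambda_{l+1}+\lambda_l^2\ge2\lambda_l\lambda_{l+1}$.

\emph{Case III: $n=1$ and $l=2$.} Here $s_2^2=\lambda_2^2$, and $|s_1|=\lambda_1$ by \eqref{mass}. Since $|s_2|,|S_3|\le\lambda_1$,
\[
Q_2=(s_1+s_2)(s_1+S_3)+s_2^2\ge\lambda_2^2\ge\lambda_2\lambda_3 .
\]

\textbf{Step 4: Propagate the estimate.}
It remains to show that
\begin{equation}\label{ind}
P_l\ge Q_l+\lambda_nd_n(s_n+S_{l+1}),\qquad n<l\le m.
\end{equation}
For $l=n+1$ this is \eqref{base}. Assume it for some $l<m$, so that $P_l\ge Q_l$ by \eqref{pos}. Since $e_{l-1}>0$, one has $r_l=(p_l/\lambda_l-1/2)_+$ and $\dot e_l=(1+r_l)\dot p_l$. With $D=\sum_{n<i\le l}\lambda_id_i$,
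\begin{align*}
P_{l+1}&=(1+r_l)P_l+s_{l+1}(S_{l+1}-\lambda_nd_n-D)\\
&\ge Q_{l+1}+\lambda_nd_n(s_n+S_{l+2})+r_lQ_l-\lambda_{l+1}|D|.
\end{align*}
If $D=0$, the induction step follows from \eqref{Qlow}. Otherwise some $w_i$ with $n<i\le l$ is saturated, and
\[
p_l\ge e_n+\sum\nolimits_{n<i\le l}\lambda_i\Phi(w_i)\ge|D|+\lambda_l/2 .
\]
Then $\lambda_lr_l\ge|D|$, and \eqref{Qbig} gives $r_lQ_l\ge\lambda_{l+1}|D|$. This proves \eqref{ind}. Taking $l=m$ and using \eqref{pos} yields $P_m\ge Q_m$.

\subsection{Proof of Theorem \ref{T1}}\label{pT1}

By Lemma \ref{L1}, $g$ is continuous, belongs to $L^2$ and tends to zero. The right side of \eqref{cl} is globally Lipschitz in $w$, so solutions exist for all $t\ge0$. Lemma \ref{L2} gives $\dot p_m\le-s_m^2/4+g^2$. Hence $w$ is bounded and $s_m\in L^2$. As $\dot w_m$ is bounded, Barbalat's lemma gives $w_m\to0$.

Suppose that $w_{k+1}\to0$. By \eqref{diff}, $h=w_{k+1}-w_k$ satisfies
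\[
\dot h=-\lambda_kh+\lambda_kw_{k+1}+\delta_{k+1,m}\,g,
\]
so $h\to0$ and $w_k\to0$. By downward induction, $w\to0$. The transformation \eqref{coord} is invertible, so $y-\eta$ and $\dot y,\ldots,y^{(m-1)}$ tend to zero. Lemma \ref{L1} completes the first assertion. For $g=0$, the same argument gives global attractivity, and the origin is stable because \eqref{cl} is linear and Hurwitz near it.

\subsection{Proof of Lemma \ref{L3}}\label{pL3}

\textbf{Step 1: Describe one swing.}
While $v_2>0$, $v_3$ is strictly increasing and $v_4$ is strictly convex. Each of them changes sign at most once, at times $t_3<t_4$. The first equation of \eqref{relay} reads $\dot v_1\in-b_1\Sgn v_1-J$, where $J$ takes the successive values
\[
J_0=\alpha-b_1,\quad J_1=b_2+b_3-b_4,\quad J_2=b_1+\beta .
\]
Its solution is unique because $\Sgn$ is monotone. By \eqref{bad}, $-b_1\le J_0<J_1\le b_1<J_2$.

Before $t_4$, $v_1$ is therefore nonincreasing, and it stays at zero if it gets there. Thus $v_2$ is nondecreasing, and $t_3,t_4$ are finite. After $t_4$, $v_1$ decreases at rate $\beta+2b_1$ while it is positive, and at rate $\beta$ afterwards.

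Let $Y$ be the maximum of $v_2$ in this swing. Then $\mu^2=2\beta Y$, and the descent of $v_2$ lasts $\mu/\beta$. Any ascent after $t_4$ is shorter, so $t_*-t_4\le2\mu/\beta$. During the descent, $v_2(t_*-\tau)=\mu\tau-\beta\tau^2/2$. At its start, $v_3>0$ and $v_4\ge0$. Integrating over the descent, and also using $v_4(t_*)<(t_*-t_4)v_3(t_*)$, one obtains
\begin{equation}\label{AB}
A'>\frac1{3\beta^2},\qquad \frac5{24\beta^3}<B'<\frac{2A'}\beta .
\end{equation}

\textbf{Step 2: Show amplification.}
Let $A\ge1/(3\beta^2)$. On $[0,t_3]$ one has $v_1=\sqrt{1-2\alpha v_2}$. If $Y\le1/(2\beta)$, then $\alpha<\beta$ would give
\[
A=\int_0^{v_2(t_3)}\!\!\frac{x\,dx}{\sqrt{1-2\alpha x}}<\int_0^{1/(2\beta)}\!\!\frac{x\,dx}{\sqrt{1-2\beta x}}=\frac1{3\beta^2}.
\]
This contradiction shows that $\mu>1$.

\textbf{Step 3: Construct $K$.}
Put $Z=v_3(t_4)$. Integration by parts gives $|v_4(t_3)|=B+\int_0^{t_3}tv_2\,dt$, and so
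\begin{equation}\label{Z}
Z^2=2\int_{t_3}^{t_4}v_2v_3\,dt\le2Y|v_4(t_3)|\le2YB+(Yt_3)^2 .
\end{equation}
Also $v_3(t_*)\le Z+2Y\mu/\beta$, that is, $A'\le Z/\mu^3+\beta^{-2}$.

Let $A\to\infty$ with $B\le2A/\beta$. If $\alpha>0$, then eventually $Y=1/(2\alpha)$ and $\mu^2=\beta/\alpha>1$, while $Yt_3=A+O(1)$. Hence $Z\le A+O(1)$. If $\alpha=0$, then $t_3=\sqrt{2A}$ and $Y=t_3+O(1)$, so $Z=O(A)$ and $\mu\to\infty$. In both cases, $A'<A$ for large $A$, uniformly in $B\le2A/\beta$. On bounded ranges of $A\ge1/(3\beta^2)$, the quantities $t_3$, $Y$ and hence $A'$ are bounded.

Consequently, for every sufficiently large $\overline A$, one has $A'<\overline A$ throughout
\[
K=\Big\{(A,B):\ \underline A\le A\le\overline A,\ \ \frac5{24\beta^3}\le B\le\frac{2A}\beta\Big\},
\]
where $\underline A=1/(3\beta^2)$. By \eqref{AB} and Step 2, this set has the required properties.

\textbf{Step 4: Treat the case $\beta\le1.15\alpha$.}
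Take instead $\underline A=0.35/\alpha^2$, which exceeds $1/(3\beta^2)$. Since $\int_0^{1/\alpha}(t-\alpha t^2/2)dt=1/(3\alpha^2)<A$, the coordinate $v_1$ vanishes at $1/\alpha<t_3$. Then $v_2=Y=1/(2\alpha)$ on $[1/\alpha,t_4]$, and the first inequality in \eqref{Z} is an equality. Thus
\[
Z^2\ge\frac1\alpha\int_0^{1/\alpha}t\Big(t-\frac{\alpha t^2}2\Big)dt=\frac5{24\alpha^4}.
\]
As $\mu^2=\beta/\alpha\le1.15$, it follows that $A'\ge Z/\mu^3>0.36/\alpha^2>\underline A$.

\subsection{Proof of Lemma \ref{L4}}\label{pL4}

Define $v$ by
\[
w_k=\sum\nolimits_{j\le k}E_{j-1}(b_1,\ldots,b_{k-1})v_j+\delta_{k4}\int_0^tg .
\]
Then $v_1=w_1$, $\dot v_1=-S_1$ and $\dot v_{k+1}=v_k$. With $K$ from Lemma \ref{L3}, put
\[
\Sigma_R=\{(R,0,-AR^3,-BR^4):(A,B)\in K\}.
\]

\textbf{Step 1: Transfer the return map.}
The claim is that, for some $R_0$, every solution that lies in $\pm\Sigma_R$ at some time, with $R\ge R_0$, later reaches $\mp\Sigma_{R'}$ with $R'\ge R+1$.

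Suppose otherwise. There is then a sequence of counterexamples, starting at times $t_0$, along which $R\to\infty$ and $(A,B)$ converges in $K$. By the symmetry $(v,g)\mapsto(-v,-g)$, they may be taken to start in $\Sigma_R$. Set $v_k^R(t)=R^{-k}v_k(t_0+Rt)$. Since $S_1$ is bounded, a subsequence converges locally uniformly to some $v^\infty$. Since $\int_0^tg$ is bounded,
\[
R^{-k}w_k(t_0+Rt)\to b_1\cdots b_{k-1}v_k^\infty(t)
\]
locally uniformly. Therefore, for large $R$,
\begin{equation}\label{sign}
\sigma(w_k(t_0+Rt))=\sgn v_k^\infty(t)
\end{equation}
on any given compact set where $v_k^\infty\ne0$. Taking weak-$*$ limits of the four saturations shows that $v^\infty$ solves \eqref{relay}.

By Lemma \ref{L3}, $v_2^\infty$ crosses zero at $t_*$ with slope $-\mu<-1$. Hence $v_2^R$ has a zero tending to $t_*$, and the state there tends to $(-\mu,0,A'\mu^3,B'\mu^4)$, with $(A',B')\in\operatorname{int}K$. For large $R$ the original solution thus reaches $-\Sigma_{R'}$ with $R'/R\to\mu>1$, which is a contradiction.

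Iterating the claim makes $|v_1|$ unbounded. The crossing times tend to infinity because $\dot v_1$ is bounded. Finally, $\bigcup_{R>R_0}\Sigma_R$ has an interior point relative to the hyperplane $v_2=0$, and $\dot v_2>0$ there. All sufficiently close initial states with $v_2<0$ reach this union after a short time. They form the required open set.

\textbf{Step 2: Bound $S_1$ for geometric gains.}
Rescale time so that $b_k=\theta^{k-1}$. By \eqref{bad} and $\theta\le0.77$, one has $\theta>0.75$ and $\epsilon:=\theta^2+\theta^3-1\in(0,0.05)$. Hence $\beta/\alpha=(\theta+\epsilon)/(\theta-\epsilon)<1.15$, and $K$ can be chosen as in the last part of Lemma \ref{L3}. In the notation of its proof,
\begin{gather*}
-0.28\le J_0<0<J_1<1,\qquad \beta<1,\\
J_1-J_0=2\theta^2<1.2,\qquad J_2-J_1=2\theta^3<1 .
\end{gather*}
Add to the claim of Step 1 that $|S_1|\le1.28$ until the return. It suffices to verify this for large $R$ along the convergent sequence constructed there. Fix rescaled times
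\[
0<\tau_0<1/\alpha<\tau_1<t_3<\tau_2<t_4<\tau_3<t_* ,
\]
and use \eqref{sign} together with $\dot w_1=-S_1=-\sigma(w_1)-S_2$, where the derivative is in the original time.

On $[0,\tau_0]$, and from $\tau_3$ until the return, $\sigma(w_3)=\sigma(w_4)=-\sigma(w_1)=\pm1$. So $|S_1|\le\beta<1$ there. The same holds on the short initial segment at the end of Step 1.

On $[\tau_0,\tau_3]$, $\sigma(w_2)=1$. Thus $S_2\ge J_0$ and $S_1\ge-1.28$. The upper bound is obtained on three subintervals.
\begin{enumerate}[i)]
\item On $[\tau_0,\tau_1]$, $S_2=J_0$, so $S_1\le1$.
\item At the rescaled time $1/\alpha$, $w_1=o(R)$. Until $\tau_3$, $\dot w_1\le-0.05$ whenever $w_1\ge0.05-J_0$. The original time elapsed between $1/\alpha$ and $\tau_1$ is proportional to $R$, so $w_1\le0.05-J_0$ on $[\tau_1,\tau_3]$. On $[\tau_1,\tau_2]$ one has $S_2\le J_1$, and hence $S_1<1.25$.
\item On $[(t_3+\tau_2)/2,\tau_3]$, $S_2\ge J_1$. The same argument gives $w_1\le0.05-J_1$ on $[\tau_2,\tau_3]$. There $S_2\le J_2$, and hence $S_1<1.05$.
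\end{enumerate}
This proves the bound for all $t\ge0$.

\subsection{Proof of Theorem \ref{T2}}\label{pT2}

By Lemma \ref{L1}, $\eta$ and hence $\int_0^tg$ are bounded. This is trivial if $\eta\equiv0$. In case a), Lemma \ref{L4} gives an open set of initial states with $w$ unbounded.

In cases b) and c), put $l=m-4$. Let $(w_{l+1},\ldots,w_m)$ be one of the unbounded solutions of the fourth-order system in Lemma \ref{L4}. It satisfies $|S_{l+1}|\le\lambda_l$. This is immediate in case b), and in case c) it follows from $1.28\,b_1<b_1/0.77\le\lambda_l$.

Let $w_1,\ldots,w_l$ solve the linear system
\[
\dot w_k=-\sum\nolimits_{j=k}^l\lambda_jw_j-S_{l+1},
\]
and put $M=\sum_{k\le l}\lambda_kw_k^2$. The identity \eqref{Q}, with $\lambda_kw_k$ in place of $s_k$ for $k\le l$, gives
\[
\dot M\le S_{l+1}^2-\sum\nolimits_{k\le l}\lambda_k^2w_k^2\le\lambda_l(\lambda_l-M).
\]
If $M(0)<\lambda_l$, then $M(t)<\lambda_l$ for all $t\ge0$, so $|w_k|<1$ and $d_k=0$ for $k\le l$. The combined trajectory therefore solves \eqref{cl}, and by uniqueness it is the closed-loop trajectory. The initial states obtained in this way form a nonempty open set, and $w$ is unbounded for each of them.

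Finally, $y^{(m)}=u$ is bounded. If $y$ were bounded on $[0,\infty)$, the Landau--Kolmogorov inequality would bound all intermediate derivatives, and \eqref{coord} would bound $w$. Hence $y$ is unbounded in all three cases.

\begin{thebibliography}{99}
\bibitem{YeHu} M. Ye and G. Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' \emph{IEEE Transactions on Automatic Control}, vol. 62, no. 9, pp. 4811--4818, 2017.
\bibitem{Ye} M. Ye, ``Distributed Nash equilibrium seeking for games in systems with bounded control inputs,'' \emph{IEEE Transactions on Automatic Control}, vol. 66, no. 8, pp. 3833--3839, 2021.
\bibitem{YDX} M. Ye, L. Ding and S. Xu, ``Fully distributed Nash equilibrium seeking for high-order players with bounded controls and directed graphs,'' arXiv:2108.06573, 2021.
\bibitem{SSY} H. J. Sussmann, E. D. Sontag and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Transactions on Automatic Control}, vol. 39, no. 12, pp. 2411--2425, 1994.
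\bibitem{Teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems \& Control Letters}, vol. 18, pp. 165--171, 1992.
\bibitem{MH} N. Marchand and A. Hably, ``Global stabilization of multiple integrators with bounded controls,'' \emph{Automatica}, vol. 41, no. 12, pp. 2147--2152, 2005.
\bibitem{MHC} N. Marchand, A. Hably and A. Chemori, ``Global stabilization with low computational cost of the discrete-time chain of integrators by means of bounded controls,'' \emph{IEEE Transactions on Automatic Control}, vol. 52, no. 5, pp. 948--952, 2007.
\bibitem{KA} G. Kaliora and A. Astolfi, ``Nonlinear control of feedforward systems with bounded signals,'' \emph{IEEE Transactions on Automatic Control}, vol. 49, no. 11, pp. 1975--1990, 2004.
\bibitem{ZD} B. Zhou and G.-R. Duan, ``Global stabilization of linear systems via bounded controls,'' \emph{Systems \& Control Letters}, vol. 58, no. 1, pp. 54--61, 2009.
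\bibitem{CHL} Y. Chitour, M. Harmouche and S. Laghrouche, ``$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design,'' arXiv:1411.6262, 2014.
\bibitem{LCC} J. Laporte, A. Chaillet and Y. Chitour, ``Global stabilization of multiple integrators by a bounded feedback with constraints on its successive derivatives,'' arXiv:1503.06364, 2015.
\bibitem{MP} F. Mazenc and L. Praly, ``Adding integrations, saturated controls, and stabilization for feedforward systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 41, no. 11, pp. 1559--1578, 1996.
\bibitem{Fuller} A. T. Fuller, ``In-the-large stability of relay and saturating control systems with linear controllers,'' \emph{International Journal of Control}, vol. 10, no. 4, pp. 457--480, 1969.
\bibitem{SM} T. Sanchez and J. A. Moreno, ``On a sign controller for the triple integrator,'' \emph{IEEE Conference on Decision and Control}, 2013.
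\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. Philadelphia, PA: SIAM, 1994.
\end{thebibliography}
\end{document}
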